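\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\hypersetup{colorlinks,citecolor=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ls}{\mathcal{L}^\ast}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Av}{Av}

\title{Every Second-Order Point Recovers the Shared Model:\\ LoRA Meta-Learning with Three or More Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meta-learning with low-rank adaptation (LoRA) trains one base model together with a low-rank adapter for each of $T$ tasks. For linear models in dimension $d$ with Gaussian adapters of rank $k$, Block et al.\ proved that every \emph{global minimum} of this nonconvex objective recovers the shared model if $T\ge3$ and $d\ge 3k$. They ruled out spurious local minima only for $T=2$, where the shared model is not identifiable. We close this gap. For every $T\ge3$, if $d$ exceeds an absolute constant times $k$, then with probability $1-e^{-\Omega(d)}$ every \emph{second-order stationary point} recovers the shared model and all adapters exactly. The failure probability cannot be made zero. We also find the exact range in which global minima are almost surely unique: it is $d\ge3k$ for three tasks, and $T(d-k)(d-k+1)>d(d+1)$ for four or more.
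\end{abstract}

\section{Introduction}

A pretrained model is often trained further on a group of related tasks before it is specialized to a new one. The first of these stages is called \emph{retraining} and the second \emph{fine-tuning}. When fine-tuning is done by Low-Rank Adaptation (LoRA) \cite{lora}, retraining should produce weights that differ from those of a future task by a matrix of small rank.

Block, Srinivasan, Collins, Mokhtari and Shakkottai \cite{block} analyzed a meta-learning objective designed for this purpose, called LoRA-ML. In their model, each of $T$ linear regression tasks adds a random rank-$k$ matrix to an arbitrary shared matrix $A^\ast\in\R^{d\times d}$. They proved two theorems about the landscape. If $T\ge3$ and $d\ge3k$, every global minimum recovers $A^\ast$. If $T=2$ and $d\ge2k$, every second-order stationary point (SOSP) is a global minimum.

These theorems never apply to the same instance. With two tasks, a global minimum need not recover $A^\ast$. With three or more, the guarantee concerns only exact global minimization, and \cite{block} report numerical evidence of spurious local minima. Gradient descent nevertheless succeeds on their random instances. We show that on such instances, once $d/k$ is a large constant, there is typically no other SOSP for it to find.

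\medskip
\noindent\textbf{Contributions.} We keep the model and the objective of \cite{block} unchanged and prove the following.
\begin{itemize}
\item Our main result extends exact recovery from global minima to all SOSPs (Theorem~\ref{th:sosp}). It holds for every $T\ge3$, with probability $1-e^{-\Omega(d)}$, once $d\ge c_1k$. The constants do not depend on $T$, and the condition on $d$ is optimal up to the value of $c_1$. No regularization or overparameterization is used.
\item We determine all triples $(d,k,T)$ with $T\ge 3$ for which the global minimum is almost surely unique (Theorem~\ref{th:global}). The condition $d\ge3k$ is sharp for three tasks. Four tasks need exactly $d\ge2k$, and enough tasks identify $A^\ast$ for any $k<d$.
\item We prove that spurious local minima occur with positive probability for all $T\ge3$ and $d\ge3k$ (Proposition~\ref{prop:spurious}). This confirms the numerical observation of \cite{block}, and shows that Theorem~\ref{th:sosp} has no almost sure version.
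\end{itemize}
All proofs are in Appendix~\ref{app:proofs}.

\subsection{Related Work}

The closest results are Theorems 3.3 and 3.4 of \cite{block}, described above. We know of no later improvement of either. Other analyses of multi-task LoRA assume that the adapters have a common row or column space and aim to recover that space \cite{colora,clair}. Here the adapters are independent, and the common part is an unstructured matrix.

Factorized low-rank recovery has no spurious local minima under restricted isometry or restricted curvature assumptions \cite{bns,gjz}, and \cite{mcrae} weakens the upper isometry requirement. Landscape results for LoRA with a \emph{frozen} base model appear in \cite{jang,zhang}. Restricted curvature fails for LoRA-ML, because the trainable base matrix absorbs any error common to all adapters, even an error of rank one. For the same reason the loss has unbounded sublevel sets. Most of our proof is devoted to points with such a common error.

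Theorem~\ref{th:global} is analogous to generic identifiability below the Ledermann bound in factor analysis \cite{bekker}, where a single matrix is split into a diagonal part and a low-rank part. Our proof uses the dimension counting that is customary in that subject. The infinitesimal form of our uniqueness question asks which quadratic forms vanish on $T$ generic subspaces, and the dimension of that space is computed in \cite{ccg}. That computation does not exclude distant minima, which is what Theorem~\ref{th:global} requires.

\medskip
\noindent\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$, $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The symmetric $d\times d$ matrices form the space $S_d$, and $\cP\subset S_d$ is the manifold of positive semidefinite (PSD) matrices of rank $k$. Eigenvalues $\lambda_i(\cdot)$ are in decreasing order, and $X^+$ is the pseudoinverse. The orthogonal projector onto a subspace $W$ is $\Pi_W$, and $\Pi^\perp=I-\Pi$. A scalar added to a matrix stands for that multiple of $I$. Finally, $a\lesssim b$ means that $a$ is at most an absolute constant times $b$.

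\section{The Retraining Objective}

We recall the setting of \cite{block}. Fix $1\le k\le d$ and any $A^\ast\in\R^{d\times d}$. Task $t$ has isotropic inputs $x$ and labels $(A^\ast+U_t^\ast U_t^{\ast\top})x$ plus Gaussian noise. The factors $U_t^\ast\in\R^{d\times k}$ have independent $\mathcal N(0,1)$ entries. The learner fits a base matrix $A\in\R^{d\times d}$ and factors $U=(U_1,\dots,U_T)$, $U_t\in\R^{d\times k}$. After a shift and a rescaling, the population LoRA-ML loss is
\begin{equation}\label{eq:loss}
\Ls(A,U)=\frac12\sum_{t=1}^T\big\|A^\ast+U_t^\ast U_t^{\ast\top}-A-U_tU_t^\top\big\|_F^2 .
\end{equation}
Its minimum value is zero. We say that $(A,U)$ \emph{recovers the ground truth} if $A=A^\ast$ and $U_tU_t^\top=U_t^\ast U_t^{\ast\top}$ for all $t$. An SOSP is a point where the gradient of $\Ls$ is zero and the Hessian is PSD. Every local minimum is an SOSP.

\section{Main Results}

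\subsection{Landscape of Global Minima}

We first determine when minimizing \eqref{eq:loss} identifies the shared matrix.

\begin{theorem}\label{th:global}
Let $T\ge3$. The event that every global minimum of $\Ls$ recovers the ground truth has probability one if and only if
\[
T=3\ \text{ and }\ d\ge3k,\qquad\text{or}\qquad T\ge4\ \text{ and }\ T(d-k)(d-k+1)>d(d+1).
\]
\end{theorem}

The second condition compares the $T(d-k)(d-k+1)/2$ rank constraints with the $d(d+1)/2$ entries of a symmetric error in $A$. For $T=4$ it says $d\ge2k$. For fixed $T\ge4$ and large $k$, the critical ratio $d/k$ tends to $\sqrt T/(\sqrt T-1)$. Three tasks are exceptional: when $2k<d<3k$, some plane meets all three adapter ranges, and it can carry a second solution.

\subsection{Landscape of Second-Order Stationary Points}

Uniqueness of the global minimum is a generic property. The absence of spurious local minima is not.

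\begin{proposition}\label{prop:spurious}
If $T\ge3$ and $d\ge3k$, then with positive probability $\Ls$ has a local minimum of positive loss.
\end{proposition}

So linear independence of the adapters, which suffices for the two-task theorem of \cite{block}, cannot suffice for more tasks. Our main theorem shows that the bad instances are exponentially rare.

\begin{theorem}\label{th:sosp}
There are absolute constants $c_1,c_2>0$ with the following property. For all $T\ge3$, $k\ge1$, $d\ge c_1k$ and $A^\ast\in\R^{d\times d}$, with probability at least $1-e^{-c_2d}$ every SOSP of $\Ls$ recovers the ground truth.
\end{theorem}

The theorem allows $kT$ to be far larger than $d$, so the adapters may have many linear dependencies. On the event in the theorem, any SOSP $(A,U)$ has a base matrix within rank $k$ of a new task. Hence the fine-tuning guarantee of \cite[Corollary 4]{block}, a squared prediction error of order $kd/n$ from $n$ samples, holds at every SOSP.

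The proof studies the error $C=A^\ast-A$. At a critical point its negative eigenvalues are bounded, but its positive eigenvalues have no a priori bound. A large positive eigenvalue means that the adapters spend rank on a common direction. They then leave part of their own tasks unexplained, and rotating the common direction toward the unexplained part gives negative curvature. This gain is of lower order than the eigenvalue, so the leading terms must be cancelled exactly. For bounded $T$ we use a Lyapunov identity for the residuals. For large $T$ we use the fact that a subspace of dimension $j$ is close to few directions of the adapters.

\medskip
\noindent\textbf{Summary.} If $d/k$ is a large enough constant and there are at least three tasks, then with high probability the SOSPs, the local minima and the global minima of LoRA-ML all coincide with the ground truth.

\section{Conclusion}

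We showed that second-order stationarity suffices for LoRA-ML to recover the shared model from three or more random tasks, and we located the identifiability threshold exactly. As in \cite{block}, the results concern the population loss with symmetric adapters of the correct rank. The constant $c_1$ is large and we have not tried to optimize it. Theorem~\ref{th:sosp} is about exact SOSPs and does not by itself bound the running time of an algorithm. Such a bound would also require control of the iterates on unbounded sublevel sets, which we leave open.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{th:global}}

Put $q=d-k$ and $P_t=U_t^\ast U_t^{\ast\top}$. A global minimum that does not recover the ground truth exists exactly when there is a nonzero $C\in S_d$ with
\begin{equation}\label{eq:second}
P_t+C\succeq0\quad\text{and}\quad\rank(P_t+C)\le k\qquad\text{for all }t.
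\end{equation}
We use three standard facts. The $a\times b$ matrices of rank $r$ have codimension $(a-r)(b-r)$. The symmetric matrices of corank $n$ have codimension $n(n+1)/2$. The tangent space of $\cP$ at $X$ consists of the $M\in S_d$ that vanish as bilinear forms on $\ker X$.

\medskip
\noindent\textbf{Sufficiency.} Fix $C$ of rank $\rho$, where $1\le\rho\le\min\{d,2k\}$ as \eqref{eq:second} requires. We claim that the full-rank $U\in\R^{d\times k}$ with $\rank(UU^\top+C)\le k$ form a set of codimension at least
\begin{equation}\label{eq:codim}
s(2q-s+1)/2,\qquad s=\min\{q,\lceil\rho/2\rceil\}.
\end{equation}
Choose coordinates with $C=\diag(C',0)$, where $C'$ is invertible, and split $U$ into its first $\rho$ rows $U'$ and the remaining rows $U''$. Let $m=\dim\ker U''$, let the columns of $O$ be an orthonormal basis of that kernel, and put $J=U'O$. Then $J$ has rank $m$, so $n:=\rho-m\ge0$. Also $k-m\le d-\rho$, which says $n\le q$. Taking the Schur complement of $U''U''^\top$ gives
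\[
\rank(UU^\top+C)=k-m+\rank(C'+JJ^\top)=k+n-\dim\ker(I_m+J^\top C'^{-1}J).
\]
The last kernel must therefore have dimension at least $n$. In particular $n\le m$, so $n\le\rho/2$. Prescribing $m$ has codimension $m(q-n)$ in $U''$. For fixed $U''$, the map $U'\mapsto J^\top C'^{-1}J$ is a submersion wherever $J$ has full column rank. Thus this stratum has codimension at least
\[
f(n)=(\rho-n)(q-n)+n(n+1)/2 .
\]
If $n+1\le\min\{q,\rho/2\}$, then $f(n)-f(n+1)=\rho+q-3n-2>0$. So $f$ is smallest at $n=\min\{q,\lfloor\rho/2\rfloor\}$, where it equals \eqref{eq:codim}. This proves the claim.

The matrices $C$ of rank $\rho$ form a set of dimension $\delta(\rho)=\rho(2d-\rho+1)/2$. All sets involved are semialgebraic. Hence the tuples $U^\ast$ that admit a solution of rank $\rho$ form a null set provided that
\begin{equation}\label{eq:count}
Ts(2q-s+1)/2>\delta(\rho).
\end{equation}
When $s=\lceil\rho/2\rceil$ we have $\delta(\rho)\le\delta(2s)$, so \eqref{eq:count} follows from
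\[
\varphi(s):=T(2q-s+1)-(4d-4s+2)>0.
\]
If $T=3$ and $d\ge3k$, then $s=\lceil\rho/2\rceil\le k<q$ and $\varphi(s)=2d-6k+s+1>0$. Now let $T\ge4$ and $Tq(q+1)>d(d+1)$. If $s=q$, then \eqref{eq:count} holds because $\delta(\rho)\le d(d+1)/2$. If $s<q$, then $\varphi(s)\ge\varphi(q)$, and
\[
q\varphi(q)>d(d+1)-q(4d-4q+2)=(d-2q)(d-2q+1)\ge0.
\]

\medskip
\noindent\textbf{Necessity.} If the condition of the theorem fails, one of the following two cases holds.

\smallskip
\noindent\emph{Case 1: $q\le k$ and $Tq(q+1)\le d(d+1)$.} This covers $T\ge4$, and also $T=3$ with $d\le2k$. Consider
\[
\Psi:S_d\times\cP^T\to S_d^T,\qquad \Psi(C,X)=(X_t-C)_{t\le T}.
\]
The dimension of the domain is at least that of the target. The kernel of $d\Psi$ is isomorphic to the space of forms vanishing on every $\ker X_t$. Its dimension takes its minimum on an open set $\Omega$ of full measure among the tuples $(\ker X_t)_t$.

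If this minimum is positive, the constant rank theorem shows that almost surely the fiber of $\Psi$ through $(0,P)$ has positive dimension. A point of the fiber is determined by $C$, so \eqref{eq:second} has a nonzero solution.

Otherwise $d\Psi$ is invertible over $\Omega$. Put $C_0=\diag(I_k,-I_q)$ and $X_0=\diag(I_q,2I_{k-q},0_q)$, so that $X_0$ and $X_0-C_0$ both lie in $\cP$. By Witt's theorem, the group $\{g:g^\top C_0g=C_0\}$ moves $\ker X_0$ to every $q$-dimensional subspace on which $C_0$ is negative definite. These subspaces form an open set. So we can choose $g_t$ in the group such that the kernels of $X_t=g_t^\top X_0g_t$ form a tuple in $\Omega$. Then $\Psi(C_0,X)\in\cP^T$. By the inverse function theorem, \eqref{eq:second} has a solution near $C_0$ for every $P$ near $\Psi(C_0,X)$. This event has positive probability.

\smallskip
\noindent\emph{Case 2: $T=3$ and $2k<d<3k$.} Let $u_t=(\sinh t,\cosh t,0,\dots,0)^\top$ be the first column of $U_t^\ast$. Since $2+3(k-1)\ge d$, we can choose the other columns so that $[U_1^\ast,U_2^\ast,U_3^\ast]$ has full row rank. Its kernel then varies continuously under perturbation. The vectors $u_t$ satisfy a linear relation with three nonzero coefficients. Hence for all nearby factors there are unit vectors $a_t\in\R^k$ such that the vectors $u_t'=U_t^\ast a_t$ are coplanar and close to $u_t$.

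On their plane there is a unique symmetric operator $H$ with $u_t'^\top Hu_t'=-1$ for $t=1,2,3$. It is close to $\diag(1,-1)$, so it is invertible and indefinite. Let $C$ be $H^{-1}$ on the plane and zero on its orthogonal complement. Then $C+u_t'u_t'^\top$ is singular on the plane and has a positive eigenvalue, so it is PSD of rank one. Therefore
\[
P_t+C=U_t^\ast(I-a_ta_t^\top)U_t^{\ast\top}+(C+u_t'u_t'^\top)
\]
satisfies \eqref{eq:second}. This happens on an open set of factors. \qed

\subsection{Proof of Proposition \ref{prop:spurious}}

We build an instance with an isolated second global minimum and then perturb it. Write $\R^d=\R^2\oplus\mathcal B_0\oplus\mathcal B_1\oplus\mathcal B_2\oplus\mathcal B_3$ orthogonally, where for $t=1,2,3$ the space $\mathcal B_t$ has dimension $k-1$ and orthonormal basis $O_t$. In $\R^2$ put $u_t=(\sinh t,\cosh t)^\top$ and $x_t=(\cosh t,\sinh t)^\top$. Take $U_t^\ast=[u_t,O_t]$ and $X_t=x_tx_t^\top+O_tO_t^\top$, and repeat task $3$ for $t>3$. Then $X_t=U_t^\ast U_t^{\ast\top}+C_0$ with $C_0=\diag(1,-1,0,\dots,0)$, so $C_0$ solves \eqref{eq:second}.

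Suppose that $M\in S_d$ vanishes as a form on each $\ker X_t$. Its $\R^2\times\R^2$ block vanishes on three distinct lines, so that block is zero. Any two of the spaces $\mathcal B_i$ lie in a common $\ker X_t$. Each $\mathcal B_i$ lies in at least two of the kernels, and these meet $\R^2$ in distinct lines. So all other blocks vanish too, and $M=0$. It follows that $C_0$ is an isolated solution of \eqref{eq:second}: a limit of normalized differences between other solutions and $C_0$ would be a nonzero such $M$.

The set $\mathcal K=\{(A^\ast-C_0,U):U_tU_t^\top=X_t\text{ for all }t\}$ is compact. By isolation, it has a compact neighborhood $\mathcal N$ on which $A\ne A^\ast$ and on whose boundary $\Ls>0$. After any small perturbation of $U^\ast$, the loss on $\mathcal K$ remains below the minimum over that boundary. So $\Ls$ has a local minimum in the interior of $\mathcal N$. By Theorem~\ref{th:global}, its loss is positive for almost every perturbation. \qed

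\subsection{Proof of Theorem \ref{th:sosp}}

We record the optimality conditions, prove one deterministic result for few tasks and one for many tasks, and then verify their hypotheses for Gaussian factors.

\subsubsection{Optimality conditions}

Divide all factors by $\sqrt d$, and $A,A^\ast$ by $d$. This preserves SOSPs. Write $V_t=U_t^\ast/\sqrt d$ and $V=[V_1,\dots,V_T]$. At an SOSP of the rescaled problem, define
\[
P_t=V_tV_t^\top,\quad X_t=U_tU_t^\top,\quad C=A^\ast-A,\quad Y_t=P_t+C,\quad R_t=Y_t-X_t.
\]
Let $\bar P=\frac1T\sum_tP_t$, and let $\Pi_t$ project onto $\im X_t$. The gradient vanishes when $\sum_tR_t=0$ and $R_tU_t=0$. Thus $C=\frac1T\sum_tX_t-\bar P$ is symmetric, and
\begin{equation}\label{eq:first}
\sum_tR_t=0,\qquad R_tX_t=0,\qquad R_t=\Pi_t^\perp Y_t=Y_t\Pi_t^\perp,\qquad C\succeq-\bar P.
\end{equation}
Expanding the loss to second order along $(A-sM,U_t+s\Delta_t)$ gives
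\begin{equation}\label{eq:hess}
\sum_t\tr(\Delta_t^\top R_t\Delta_t)\le\frac12\sum_t\big\|U_t\Delta_t^\top+\Delta_tU_t^\top-M\big\|_F^2\qquad\text{for all }M,\Delta_1,\dots,\Delta_T.
\end{equation}
The next fact is standard and is also used in \cite{block}.

\begin{lemma}\label{lm:top}
$X_t$ retains the positive eigenvalues among the $k$ largest eigenvalues of $Y_t$. In particular, it is a nearest PSD matrix of rank at most $k$ to $Y_t$ in Frobenius norm.
\end{lemma}
\begin{proof}
The matrices $X_t$ and $R_t$ have orthogonal ranges and sum to $Y_t$. Let $z$ be a unit eigenvector of $R_t$ with eigenvalue $r>0$. In \eqref{eq:hess}, take $\Delta_t=z\alpha^\top$ and set $M$ and the other $\Delta_s$ to zero. This gives $r|\alpha|^2\le|U_t\alpha|^2$ for all $\alpha\in\R^k$, so $r\le\lambda_k(X_t)$.
\end{proof}

\subsubsection{Few tasks}

\begin{proposition}\label{prop:few}
For each $T\ge3$ there is $\eta=\eta(T)>0$ such that, if $\|V^\top V-I\|\le\eta$, every SOSP has zero loss.
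\end{proposition}

\begin{proof}
In this proof, constants in $O(\cdot)$ depend only on $T$. The notation $o(1)$ means a quantity that tends to zero with $\eta$, uniformly in $d$, $k$, $V$ and the SOSP. Matrix errors are measured in operator norm. No bound on $\|C\|$ is assumed.

Suppose the loss is positive. Since $\sum_tR_t=0$, the number $\lambda=\max_t\lambda_1(R_t)$ is positive and $\|R_t\|\le T\lambda$. Relabel so that $R_1z=\lambda z$ for a unit vector $z$.

\medskip
\noindent\textbf{Step 1: identities for the residuals.} Put $G=\sum_tR_t^2$ and $Q_t=P_t-\bar P$. By \eqref{eq:first}, $R_tP_t=R_t^2-R_tC$ and $P_tR_tP_t=(R_t-C)R_t(R_t-C)$. Summing over $t$,
\begin{equation}\label{eq:lyap}
\sum_tR_tP_t=G,\qquad CG+GC+\sum_tP_tR_tP_t=\sum_tR_t^3 .
\end{equation}
The first identity gives $\sum_tR_tQ_t=G$, and hence
\begin{equation}\label{eq:pyth}
\sum_t(R_t-Q_t)^2=\sum_tQ_t^2-G.
\end{equation}
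Let $E_t$ project onto the span of the $t$th block of $V(V^\top V)^{-1/2}$. These projectors are mutually orthogonal, they sum to $\Pi_{\im V}$, and $P_t=E_t+O(\eta)$. Therefore $\|\bar P\|=1/T+O(\eta)$ and $\sum_tQ_t^2\preceq1-1/T+O(\eta)$. By \eqref{eq:pyth}, $\lambda=O(1)$.

Let $J_t=V_t^\sharp V_t^\top$, where $V_t^\sharp$ is the $t$th block of $V(V^\top V)^{-1}$. Then $J_t=E_t+O(\eta)$, $P_tJ_t=P_t$, and $P_sJ_t=0$ for $s\ne t$. So \eqref{eq:lyap} yields
\begin{equation}\label{eq:RP}
R_tP_t=GJ_t=GE_t+O(\eta\lambda^2).
\end{equation}
Since $\sum_tR_t^3\preceq\lambda G$, it follows that
\begin{equation}\label{eq:lyap2}
CG+GC+\sum_tE_tGE_t\preceq\lambda G+O(\eta\lambda^2).
\end{equation}
By \eqref{eq:lyap}, $G$ vanishes on $(\im V)^\perp$. Cauchy--Schwarz then gives $\sum_tE_tGE_t\succeq G/T$.

\medskip
\noindent\textbf{Step 2: the residual is large.} Let $W$ be the span of the eigenvectors of $C$ with eigenvalue at least $\lambda/2$, and let $g=\|\Pi_WG\Pi_W\|$. If $W\neq\{0\}$, evaluate \eqref{eq:lyap2} on a unit top eigenvector $x\in W$ of $\Pi_WG\Pi_W$. As $x^\top CGx=g\,x^\top Cx\ge g\lambda/2$, we get $g/T=O(\eta\lambda^2)$. In all cases, therefore, $R_t\Pi_W=O(\eta^{1/2}\lambda)$, and
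\[
\Pi_WGC=\sum_t\Pi_WR_t^2(R_t-P_t)=O(\eta^{1/2}\lambda^2).
\]
Compressing \eqref{eq:lyap2} to $W$ now gives $\|G^{1/2}E_t\Pi_W\|^2=O(\eta^{1/2}\lambda^2)$. By \eqref{eq:RP}, $R_tP_t\Pi_W=O(\eta^{1/4}\lambda^2)$. Applying these bounds to $z=R_1z/\lambda$,
\[
|\Pi_Wz|=O(\eta^{1/2}),\qquad|\Pi_WP_1z|=O(\eta^{1/4}\lambda).
\]
Since $X_1z=0$, we have $P_1z=(\lambda-C)z$. On $W^\perp$ the eigenvalues of $\lambda-C$ lie in $[\lambda/2,\lambda+\|\bar P\|]$. So $b=z^\top\Pi_W^\perp(\lambda-C)z$ is at least $\lambda/4$. Using $P_1^2\succeq(1-\eta)P_1$,
\[
(1-\eta)\big(b-O(\eta^{3/4}\lambda)\big)\le|P_1z|^2\le(\lambda+\|\bar P\|)\,b+O(\eta^{1/2}\lambda^2).
\]
Dividing by $b$ gives $\lambda\ge1-1/T-o(1)$.

\medskip
\noindent\textbf{Step 3: $z$ is nearly a common eigenvector.} From \eqref{eq:pyth} and $\sum_{t\ge2}R_tz=-\lambda z$,
\[
\sum_t|R_tz-Q_tz|^2+\sum_{t\ge2}\Big|R_tz+\frac{\lambda z}{T-1}\Big|^2=\sum_t|Q_tz|^2-\frac{T\lambda^2}{T-1}\le1-\frac1T-\frac{T\lambda^2}{T-1}+O(\eta).
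\]
By Step 2, $\lambda=1-1/T+o(1)$ and each term on the left is $o(1)$. Thus $(P_1-P_2)z=z+o(1)$, which forces $E_1z=z+o(1)$. Moreover $X_t-X_1=(Q_t-R_t)-(Q_1-R_1)$. We conclude that
\begin{equation}\label{eq:rigid}
R_tz=-z/T+o(1),\qquad P_tz=o(1),\qquad X_tz=o(1)\qquad(t\ge2).
\end{equation}

\medskip
\noindent\textbf{Step 4: negative curvature.} By Lemma~\ref{lm:top}, $X_1$ has rank $k$. Imposing $k-1$ linear conditions, choose a unit $\xi\in\im X_1$ with $E_1\xi$ a multiple of $E_1z$. Then $\xi\perp z$, and $|E_1\xi|\,|E_1z|=|\xi^\top E_1z|=o(1)$. Hence $P_1\xi=o(1)$. Define
\[
\nu=\|\bar P\|+\eta,\qquad D=C+\nu\succ0,\qquad w=D\xi,\qquad\kappa=\xi^\top D\xi .
\]
Note that $\nu=1/T+o(1)$ and $\lambda+\nu=1+o(1)$. We apply \eqref{eq:hess} with $M=wz^\top+zw^\top$ and $\Delta_t=z\alpha_t^\top$. Write $h_t=U_t\alpha_t-w$ and $r_t=z^\top R_tz$. Since $\sum_tr_t=0$, the result is
\begin{equation}\label{eq:fewtest}
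0\le\sum_t\Phi_t,\qquad\Phi_t=|h_t|^2+(z^\top h_t)^2-r_t\big(|\alpha_t|^2-\kappa\big).
\end{equation}

For the first task, take $\alpha_1=U_1^+(X_1+1)\xi$. As $w=(X_1+\nu)\xi-P_1\xi$, we have $h_1=\lambda\xi+o(1)$ and $|\alpha_1|^2\ge\xi^\top X_1\xi+2=\kappa+2-\nu+o(1)$. With $r_1=\lambda$, this gives
\[
\Phi_1\le\lambda^2-\lambda(2-\nu)+o(1)=-\lambda+o(1).
\]

For $t\ge2$, take $\alpha_t=U_t^\top\zeta_t$ with $\zeta_t=(X_t+\nu)^{-1}w$. Then
\[
h_t=-\nu\zeta_t,\qquad|h_t|^2+\nu|\alpha_t|^2=\nu\,w^\top\zeta_t.
\]
Put $f_t=(P_t-R_t)\xi=O(1)$. Then $\zeta_t=\xi-(X_t+\nu)^{-1}f_t=O(1)$ and $w^\top\zeta_t=\kappa-\zeta_t^\top f_t$. So $|\alpha_t|^2-\kappa=O(1)$. By \eqref{eq:rigid}, $r_t=-\nu+o(1)$ and $z^\top\zeta_t=-\nu^{-1}z^\top f_t+o(1)=o(1)$. Therefore
\[
\Phi_t=\nu\big(w^\top(X_t+\nu)^{-1}w-\kappa\big)+o(1).
\]
Next, $Y_t+\nu\succeq D\succ0$, and $1/\nu\le1/(\nu+r)+r/\nu^2$ for $r>-\nu$. Diagonalizing $X_t$ and $R_t$ together,
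\[
(X_t+\nu)^{-1}\preceq(Y_t+\nu)^{-1}+R_t/\nu^2\preceq D^{-1}+R_t/\nu^2 .
\]
Since $w^\top D^{-1}w=\kappa$, summing gives
\[
\sum_{t\ge2}\Phi_t\le-\nu^{-1}w^\top R_1w+o(1)=-\nu^{-1}(P_1\xi)^\top R_1(P_1\xi)+o(1)=o(1).
\]
So \eqref{eq:fewtest} reads $0\le-(1-1/T)+o(1)$, which is false for small $\eta$.
\end{proof}

\subsubsection{Many tasks}

Fix $\eps>0$. Call task $t$ \emph{regular} if $\|V_t^\top V_t-I\|\le\eps$. Irregular tasks must be allowed because $T$ is unrestricted. Let $\Av$, $\Av'$ and $\Av''$ denote $1/T$ times the sum over all, regular and irregular tasks, respectively. For a subspace $W$, let $m_t(W)$ be the number of eigenvalues of $V_t^\top\Pi_WV_t$ that exceed $\eps$.

\begin{proposition}\label{prop:many}
There is an absolute constant $\delta_0\in(0,1/100]$ with the following property. Let $\eps,\mu>0$ and $K\ge1$ satisfy $\eps+K\sqrt\mu\le\delta_0$. Suppose that
\begin{enumerate}[(a)]
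\item $\|\bar P\|$, $1/T$ and $1/d$ are at most $\mu$;
\item $\beta:=\Av''(1+\|P_t\|)^2\le\mu/d$;
\item $\Av'm_t(W)\le K(1/T+1/d)\dim W$ whenever $\dim W\le2k$.
\end{enumerate}
Then every SOSP recovers the ground truth.
\end{proposition}

\begin{proof}
Implied constants are absolute, and in particular independent of $\eps,K,\mu$. We take $\delta_0$ as small as needed. By \eqref{eq:first}, $C\succeq-\mu$ and $R_t\succeq-\mu\Pi_t^\perp$. For regular $t$, Lemma~\ref{lm:top} gives $\lambda_k(X_t)\ge1-\eps-\mu\ge0.9$. By the same lemma, it suffices to prove $C=0$.

\medskip
\noindent\textbf{Step 1: a gap in the spectrum of $C$.} Let $C\xi=c\xi$ with $c>0$ and $|\xi|=1$. Put $y_t=\Pi_t^\perp\xi$ and $p=\Av|y_t|^2$. The quantity
\[
\xi^\top R_t\xi=y_t^\top(P_t+C)y_t=\xi^\top P_ty_t+c|y_t|^2
\]
has average zero. Its second expression gives $\Av y_t^\top P_ty_t\le\mu p$. Its third expression and Cauchy--Schwarz then give $cp\le\sqrt{\mu\cdot\mu p}$. Hence
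\begin{equation}\label{eq:cp}
c^2p\le\mu^2.
\end{equation}
Also $(X_t-c)\Pi_t\xi=\Pi_tP_t\xi$. If $c\le1/2$, this gives $|\Pi_t\xi|\le3|P_t\xi|$ for regular $t$. Then $1-p\le10\mu+\beta\le3/4$, and \eqref{eq:cp} implies $c\le2\mu$.

Let $W$ be the span of the eigenvectors of $C$ with eigenvalue above $1/2$, and define
\[
j=\dim W,\quad B=C\Pi_W,\quad N=C-B,\quad n=\|N\|_F,\quad S_t=\|\Pi_t^\perp B\|_F^2,\quad S=\Av S_t.
\]
We have shown that $\|N\|\le2\mu$ and $S\le\mu^2j$. Since $\Pi_tB$ has rank at most $k$ for every $t$,
\begin{equation}\label{eq:tail}
\sum_{i>k}\lambda_i(B)^2\le S\le\mu^2j.
\end{equation}
Thus $(j-k)/4\le\mu^2j$, so $j\le2k$ and (c) applies. Write $m_t=m_t(W)$ and $\omega=j(1/T+1/d)$. Then
\[
\Av'm_t\le K\omega,\qquad\omega\le2\mu j,\qquad\beta j\le\mu\omega.
\]
The matrix $P_t+B$ is PSD of rank at most $k+j$. Compare $X_t$ with its rank-$k$ truncation, using Lemma~\ref{lm:top} and \eqref{eq:tail}. This bounds $\|R_t\|_F$, and the identity $\Pi_t^\perp B=(R_t-\Pi_t^\perp P_t)\Pi_W$ then bounds $S_t$. For every task we obtain
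\begin{equation}\label{eq:crude}
\|R_t\|_F+\sqrt{S_t}\lesssim n+\sqrt j\,(1+\|P_t\|).
\end{equation}

\medskip
\noindent\textbf{Step 2: the small eigenvalues of $Y_t$.} Let $\tau_0=1/24$ and $2\mu\le\tau\le\tau_0$. For regular $t$, let $Z=Z_t(\tau)$ be the spectral projector of $Y_t$ for eigenvalues at most $\tau$. Then $Z\preceq\Pi_t^\perp$ and $\|Y_tZ\|\le\tau$. We claim that
\begin{equation}\label{eq:low}
\Av'\Big[\|BZ\|_F^2+\tr\big(Z(P_t+B)Z\big)\Big]\lesssim\mu n^2+\tau K\omega .
\end{equation}
Put $a=\|V_t^\top Z\|_F$. We have $BZ=\Pi_WZ\,(Y_tZ)-\Pi_WP_tZ$ and $\|\Pi_WZ\|_F\le2\|BZ\|_F$. These give $\|BZ\|_F\le2a$ and $\|\Pi_WZ\|_F\le4a$. As $B\preceq2B^2$, the bracket in \eqref{eq:low} is $\lesssim a^2$.

Let $\Gamma=V_t^\top\Pi_W^\perp V_t$. Since $\Pi_W^\perp C=N$,
\[
\Gamma V_t^\top Z=V_t^\top\Pi_W^\perp Z\,(Y_tZ)-V_t^\top NZ,
\qquad\text{so}\qquad
\|\Gamma V_t^\top Z\|_F\le6\tau a+\|V_t^\top N\|_F.
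\]
At most $m_t$ eigenvalues of $\Gamma$ are below $1/2$. Also $\|V_t^\top Z\|^2\le2\tau$, because $P_t\preceq Y_t+\mu$. Splitting $V_t^\top Z$ along the eigenspaces of $\Gamma$ gives
\[
a\le12\tau a+2\|V_t^\top N\|_F+\sqrt{2\tau m_t}.
\]
Hence $a^2\lesssim\|V_t^\top N\|_F^2+\tau m_t$. Since $\Av\|V_t^\top N\|_F^2=\tr(N\bar PN)\le\mu n^2$, the claim follows.

\medskip
\noindent\textbf{Step 3: a sharper bound on $S$.} For every task, $R_t+\mu\Pi_t^\perp\succeq0$. For a regular task, $R_t+\mu\Pi_t^\perp\succeq3\mu(\Pi_t^\perp-Z_t(2\mu))$. Take inner products with $B^2$ and use $\Av R_t=0$ to get
\[
S\ge3\big(S-\Av''S_t-\Av'\|BZ_t(2\mu)\|_F^2\big).
\]
By \eqref{eq:crude}, $\Av''S_t\lesssim\beta(n^2+j)$. Together with \eqref{eq:low} for $\tau=2\mu$, this yields
\begin{equation}\label{eq:S}
S\lesssim\mu(n^2+K\omega).
\end{equation}

\medskip
\noindent\textbf{Step 4: a bound on $N$.} From now on $Z_t=Z_t(\tau_0)$. For regular $t$, let $F_t=R_tZ_t^\perp$ be the part of $R_t$ with eigenvalues above $\tau_0$. Then
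\begin{equation}\label{eq:split}
R_t=F_t+Z_t(P_t+B)Z_t+Z_tNZ_t,
\end{equation}
and the first two terms are PSD. Define
\[
\Lambda=\Av'F_t\succeq0,\qquad\ell=\|\Lambda\|_F.
\]
From $Y_tN=P_tN+N^2$ we get $(\tau_0-2\mu)\|Z_t^\perp N\|_F\le\|P_tN\|_F$. Therefore
\[
\Av'\|Z_tNZ_t\|_F^2\ge\Av'\big(n^2-2\|Z_t^\perp N\|_F^2\big)\ge(1-O(\mu))\,n^2.
\]
Now expand $0=\Av\langle R_t,N\rangle$ using \eqref{eq:split}. The first term contributes $\langle\Lambda,N\rangle\ge-\ell n$. The second contributes $O(\mu(\mu n^2+K\omega))$, by \eqref{eq:low} and $\|N\|\le2\mu$. The irregular tasks contribute $O(\beta(n^2+j))$, by \eqref{eq:crude}. Hence
\begin{equation}\label{eq:N}
n^2\lesssim\ell^2+\mu K\omega.
\end{equation}
At most $k+j$ eigenvalues of $Y_t$ exceed $\|N\|$, so $\rank F_t\le j$. If $j=0$, then $\ell=\omega=0$, and \eqref{eq:N} gives $C=N=0$ as desired. We assume $j\ge1$ and derive a contradiction.

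\medskip
\noindent\textbf{Step 5: the size of $\Lambda$.} Let $O_W$ be an orthonormal basis of $W$, let $t$ be regular, and put $J=[V_t,O_W/\sqrt2]$. Then $Y_t\succeq JJ^\top-\mu$. The block diagonal part of $J^\top J$ is at least $1/2$. Its off-diagonal part has at most $m_t$ eigenvalues below $-0.1$. So $Y_t$ has at least $k+j-m_t$ eigenvalues above $\tau_0$, and $\rank F_t\ge j-m_t$. Consequently $\Av'\rank F_t\ge j(1-\beta)-K\omega\ge j/2$. As the $F_t$ are PSD,
\[
\ell^2\ge\frac1T\Av'\|F_t\|_F^2\gtrsim\frac jT,\qquad\ell^2\ge\frac{(\tr\Lambda)^2}{d}\gtrsim\frac jd.
\]
In the other direction, the nonzero eigenvalues of $F_t$ are among $\lambda_i(Y_t)\le\lambda_i(B)+2$ for $k<i\le k+j$. By \eqref{eq:tail}, $\|F_t\|_F^2\lesssim j$ and $\tr F_t\lesssim j$. Combining these bounds with \eqref{eq:crude}, \eqref{eq:S} and \eqref{eq:N},
\begin{equation}\label{eq:all}
\omega\lesssim\ell^2\lesssim j,\qquad\tr\Lambda\lesssim j,\qquad n\lesssim\ell,\qquad S\lesssim\mu K\ell^2,\qquad\|R_t\|_F\lesssim\sqrt j\,(1+\|P_t\|).
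\end{equation}

\medskip
\noindent\textbf{Step 6: the test directions.} Let $\xi\in W$ be a unit eigenvector of $C$ with eigenvalue $c=c_\xi>1/2$, and let $z\in\R^d$. We apply \eqref{eq:hess} with $M=c(\xi z^\top+z\xi^\top)$, after subtracting $c\sum_tz^\top R_tz=0$ from the left side.

For regular $t$, take
\[
\alpha_t=cU_t^+\xi,\qquad\Delta_t=(z+\gamma_tc^{-1}F_tz)\,\alpha_t^\top,
\]
where $\gamma_t\ge0$ is chosen below. Put $\theta_{t,\xi}=|\alpha_t|^2=c^2\xi^\top X_t^+\xi$. Since $R_tF_t=F_t^2$ and $F_t\succeq0$, task $t$ contributes at least
\[
(\theta_{t,\xi}-c)\,z^\top R_tz+2\gamma_t\frac{\theta_{t,\xi}}c|F_tz|^2
\]
to the left side. Since $U_t\Delta_t^\top-c\xi z^\top=-c\Pi_t^\perp\xi z^\top+\gamma_t\Pi_t\xi(F_tz)^\top$, it contributes at most
\[
4c^2|\Pi_t^\perp\xi|^2|z|^2+4\gamma_t^2|F_tz|^2
\]
to the right side. The identity $c\Pi_t\xi=X_t\xi-\Pi_tP_t\xi$ gives
\[
\theta_{t,\xi}-c=-c|\Pi_t^\perp\xi|^2-\xi^\top P_t\xi+\xi^\top\Pi_t^\perp P_t\xi+\xi^\top P_tX_t^+P_t\xi.
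\]
Summing over an orthonormal basis of $W$ consisting of eigenvectors of $C$,
\begin{equation}\label{eq:theta}
\sum_\xi|\theta_{t,\xi}-c_\xi|\lesssim e_t:=\tr(\Pi_WP_t)+S_t\le\eps j+2m_t+S_t.
\end{equation}
Set $\gamma_t=1/8$ if $\sum_\xi\theta_{t,\xi}/c_\xi\ge j/2$, and $\gamma_t=0$ otherwise. In the first case $2\gamma_t\sum_\xi\theta_{t,\xi}/c_\xi-4\gamma_t^2j\ge j/16$. In the second case $e_t\gtrsim j$, by \eqref{eq:theta}.

For irregular $t$, take $\alpha_t=U_t^\top\xi$ and $\Delta_t=z\alpha_t^\top$. Then $U_t\alpha_t-c\xi=(P_t-R_t)\xi$ and $|\alpha_t|^2-c=\xi^\top(P_t-R_t)\xi$.

Sum the resulting inequalities over the basis vectors $\xi$ and over the columns $z$ of $\Lambda^{1/2}$. By \eqref{eq:all}, an irregular task contributes $O(j^2(1+\|P_t\|)^2)$ to each side. Dividing by $T$, we obtain
\[
j\Av'\big[\mathbf 1_{\gamma_t>0}\langle F_t^2,\Lambda\rangle\big]\lesssim jS+\beta j^2+\Av'\big[e_t\,|\langle R_t,\Lambda\rangle|\big].
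\]
Now $F_t^2\succeq\tau_0F_t$, $\Av'\langle F_t,\Lambda\rangle=\ell^2$ and $j\mathbf 1_{\gamma_t=0}\lesssim e_t$. It follows that
\begin{equation}\label{eq:final}
j\ell^2\lesssim jS+\beta j^2+\Av'[e_tb_t],\qquad b_t:=|\langle R_t,\Lambda\rangle|+\langle F_t,\Lambda\rangle.
\end{equation}

\medskip
\noindent\textbf{Step 7: the contradiction.} By \eqref{eq:all}, $jS+\beta j^2\lesssim\mu Kj\ell^2$, and $b_t\lesssim\sqrt j\,\ell$ for each regular $t$. By \eqref{eq:split}, $\langle R_t,\Lambda\rangle\ge-n\ell$ for regular $t$. Also $\Av'\langle R_t,\Lambda\rangle=-\Av''\langle R_t,\Lambda\rangle\lesssim\beta j$. Hence
\[
\Av'b_t\lesssim n\ell+\beta j+\ell^2\lesssim\ell^2.
\]
The quantity $\Av'(2m_t+S_t)\le2K\omega+S$ is both $\lesssim K\ell^2$ and $\lesssim K\mu j$. So it is $\lesssim K\sqrt{\mu j}\,\ell$. By \eqref{eq:theta},
\[
\Av'[e_tb_t]\lesssim\eps j\cdot\ell^2+K\sqrt{\mu j}\,\ell\cdot\sqrt j\,\ell.
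\]
Thus \eqref{eq:final} gives $j\ell^2\lesssim(\eps+K\sqrt\mu)\,j\ell^2\le\delta_0\,j\ell^2$. Since $j\ell^2>0$, this is impossible for small $\delta_0$.
\end{proof}

\subsubsection{Gaussian factors}

We use the following standard bounds for an $a\times b$ matrix $H$ with independent $\mathcal N(0,1)$ entries \cite{ds}. First, $\mathbb E\|H\|\le\sqrt a+\sqrt b$. Second, a function of $H$ that is $1$-Lipschitz in Frobenius norm exceeds its mean by $s$ with probability at most $e^{-s^2/2}$. Third, if $a\ge b$, all singular values of $H$ are within $\sqrt b+s$ of $\sqrt a$ with probability at least $1-2e^{-s^2/2}$.

Fix the absolute constants
\[
\eps=\frac{\delta_0}2,\qquad K=\frac{64}\eps\Big(1+\log\frac{12}{\sqrt\eps}\Big),\qquad\mu=\Big(\frac{\delta_0}{2K}\Big)^2,\qquad T_0=\frac{16}\mu.
\]
We take $c_1$ large in terms of these. In particular $d\ge c_1$ is large.

\medskip
\noindent\textbf{Case 1: $T\le T_0$.} Apply the third bound to the $d\times kT$ matrix $\sqrt d\,V$. It gives $\|V^\top V-I\|\le\eta(T)$ with probability $1-2e^{-\Omega(d)}$. The constants are absolute, since only finitely many $T$ occur. By Proposition~\ref{prop:few}, every SOSP is then a global minimum. By Theorem~\ref{th:global}, global minima recover the ground truth almost surely.

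\medskip
\noindent\textbf{Case 2: $T>T_0$.} We check the three hypotheses of Proposition~\ref{prop:many}.

\smallskip
\noindent\emph{Hypothesis (a).} With probability at least $1-e^{-d/2}$ we have $\|V\|\le2+\sqrt{kT/d}$. Then $\|\bar P\|\le(2/\sqrt T+\sqrt{k/d})^2\le\mu$. The bounds on $1/T$ and $1/d$ are immediate.

\smallskip
\noindent\emph{Hypothesis (b).} A task is irregular with probability at most $2e^{-\eps^2d/72}$, and $\mathbb E(1+\|P_t\|)^4\lesssim1$. By Cauchy--Schwarz, $\mathbb E\beta\lesssim e^{-\eps^2d/144}$. By Markov's inequality, (b) fails with probability $\lesssim(d/\mu)e^{-\eps^2d/144}$.

\smallskip
\noindent\emph{Hypothesis (c).} Fix $1\le j\le2k$ and a matrix $O\in\R^{d\times j}$ with orthonormal columns. Let $m_t'$ count the singular values of $O^\top V_t$ above $\sqrt\eps/2$. The matrices $O^\top V_t$ are independent, with $\mathcal N(0,1/d)$ entries. The Euclidean norm of the $m$ largest singular values is a $1$-Lipschitz function, and its mean is at most $\sqrt m(\sqrt j+\sqrt k)/\sqrt d\le\sqrt{m\eps}/4$. Hence $\mathbb P(m_t'\ge m)\le e^{-m\eps d/32}$, and for large $d$,
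\[
\mathbb E\,e^{\eps dm_t'/64}\le1+\sum_{m\ge1}e^{-m\eps d/64}\le e^{\eps/64}.
\]
Since $Kj\ge1$, Markov's inequality gives
\[
\mathbb P\Big(\sum_tm_t'>Kj(1+T/d)\Big)\le e^{\eps T/64-\eps Kj(d+T)/64}\le e^{-\eps Kjd/64}.
\]
By a volume argument, the matrices $O$ have a $\sqrt\eps/4$-net in operator norm with at most $(12/\sqrt\eps)^{dj}$ elements. A regular task has $\|V_t\|\le2$. So $m_t(W)\le m_t'$ whenever an orthonormal basis of $W$ is within $\sqrt\eps/4$ of $O$. By the choice of $K$ and a union bound, (c) fails with probability at most $\sum_{j\ge1}e^{-dj}\le2e^{-d}$.

\smallskip
None of these failure bounds depends on $T$ or $k$. For $d\ge c_1$, their sum is at most $e^{-c_2d}$ with an absolute $c_2>0$. Proposition~\ref{prop:many} completes the proof of Theorem~\ref{th:sosp}. \qed

\end{document}
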